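\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the structure theorem for the\\
CMV--based companion eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The companion eigensolver of Bevilacqua, Del Corso and Gemignani rests on one
theorem: the unitary part of every QR iterate has rank at most one above a narrow
staircase, with explicit generators if the companion matrix is invertible. We prove
it by computing two $2\times2$ determinants and counting dimensions. The same
argument covers all polynomials and all shifts, provided that each unitary QR factor
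keeps the staircase of the matrix being factored. This proviso is automatic unless
the shift is an eigenvalue, and in that case it cannot be omitted.
\end{abstract}

\section{Introduction}

Two facts meet in the rootfinding method of Bevilacqua, Del Corso and Gemignani
\cite{BDG}. A companion matrix differs from a unitary matrix by a term of rank one,
which is the basis of the fast QR methods that began with \cite{BDaG}. A unitary
matrix, in turn, has a banded form that survives QR steps \cite{BE}, now called the
CMV form \cite{CMV}. In \cite{BDG} the companion matrix is permuted so that its
unitary part has such a band. The main theorem there \cite[Theorem 3.3]{BDG} says
that, in all the iterates $A_s$, the blocks of the unitary part lying above the band
have rank at most one, and in the invertible case it gives their generators. This is
what allows a QR step to be done in $O(n)$ operations.

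The original proof takes the invariance of the staircase from \cite{AG} and notes
that certain $2\times2$ blocks along it remain singular. It passes this property to
the unitary factor of an auxiliary unshifted QR factorization of $A_s$, finds the
upper profile of that factor from the nullity theorem \cite{FM}, and ends with the
Sherman--Morrison formula. Singular matrices and shifts equal to an eigenvalue are
reached by a limit along an analytic QR decomposition. The shortest route to the
rank bound that we know is outlined by the same authors in \cite[Section 4]{BDG1}.
It combines the nullity theorem with the similarity $A_{s+1}=R_sA_sR_s^{-1}$, where
$R_s$ is the triangular QR factor. It does not give the generators, and for singular
$R_s$ it points to the general theory of Delvaux and Van Barel \cite{DVB}.

The proof given here keeps the $2\times2$ blocks of \cite{BDG,BDG1} but never inverts
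$R_s$. The determinants of a block before and after a QR step turn out to have a
common factor, and this factor is zero whether or not $R_s$ is singular. Both parts
of the theorem are then read off from a single null space. No auxiliary
factorization, limit or outside theorem is needed, and the blocks obtained are one
column wider than those of \cite{BDG}. Our one assumption is that the unitary factors
keep the staircase, which is taken for granted in \cite{BDG} and is a restriction only
when the shift is an eigenvalue. We claim no novelty for the last steps: the dimension
count is the idea underlying the nullity theorem, and the link between a companion
iterate and its inverse conjugate transpose was already exploited in \cite{BDaG}.

Section 2 sets up the permuted companion matrix and the iteration. Section 3 contains
the proof, followed by a comparison with the statement printed in \cite{BDG} and an
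example showing that the assumption cannot be dropped. Section 4 concludes.

\section{Preliminaries}

Let $p(x)=p_0+p_1x+\dots+p_nx^n$ be a complex polynomial with $p_n\ne0$ and $n\ge4$.
Its companion matrix is $C=Z-\B e_1\B c^H$, where
\[
Z=[\B e_2,\dots,\B e_n,\B e_1],\qquad
\B c^H=\Big[\frac{p_{n-1}}{p_n},\dots,\frac{p_1}{p_n},\frac{p_0}{p_n}+1\Big].
\]
It is invertible exactly when $p_0\neq0$. As in \cite{BDG}, we reorder the basis by
the permutation matrix $P=[\B e_1,\B e_2,\B e_n,\B e_3,\B e_{n-1},\B e_4,\dots]$ and
set
\[
A_0=P^TCP=U_0-\B z_0\B w_0^H,\qquad
U_0=P^TZP,\quad \B z_0=\B e_1,\quad \B w_0=P^T\B c .
\]
\emph{Throughout, $k$ is an even integer with $2\le k\le n-2$.} The reordered cyclic
shift moves up through the even indices and down through the odd ones:
\begin{equation}\label{cycle}
U_0\B e_1=\B e_2,\qquad U_0\B e_k=\B e_{k+2},\qquad U_0\B e_{k+1}=\B e_{k-1}.
\end{equation}

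The QR iteration with arbitrary shifts $\rho_s\in\mathbb C$ is
\begin{equation}\label{qr}
A_s-\rho_sI=Q_sR_s,\qquad A_{s+1}=Q_s^HA_sQ_s=R_sQ_s+\rho_sI,\qquad s\ge0,
\end{equation}
with $Q_s$ unitary and $R_s$ upper triangular. Thus $A_s=U_s-\B z_s\B w_s^H$ with
$U_s$ unitary, where
\begin{equation}\label{update}
U_{s+1}=Q_s^HU_sQ_s,\qquad \B z_{s+1}=Q_s^H\B z_s,\qquad \B w_{s+1}=Q_s^H\B w_s .
\end{equation}
We always assume that $Q_s$ \emph{keeps the staircase} of $A_s$, meaning that for
$\ell\le m$
\begin{equation}\label{keep}
A_s(m+1:n,\,1:\ell)=0\quad\Longrightarrow\quad Q_s(m+1:n,\,1:\ell)=0 .
\end{equation}

\begin{remark}\label{harmless}
If $\rho_s$ is not an eigenvalue, \eqref{keep} follows from
$Q_s=(A_s-\rho_sI)R_s^{-1}$. If it is an eigenvalue, \eqref{keep} holds for every
limit of the unitary factors of $A_s-\lambda I$ as $\lambda\to\rho_s$ through
non-eigenvalues, hence for all the factorizations reached by the analytic argument of
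\cite[Remark 3.1]{BDG}. It also holds, for any shift, when $Q_s$ is computed by the
usual Givens elimination that skips entries which are already zero. Indeed, the
rotations clearing the first $\ell$ columns then involve only the first $m$ rows, and
the later ones fix $\B e_1,\dots,\B e_\ell$.
\end{remark}

We say that $Y\in\mathbb C^{n\times n}$ has the \emph{lower CMV shape} if
$Y(\ell+2:n,\,1:\ell)=0$ for every odd $\ell$. The corner $Y(k+1:n,\,1:k+1)$ of such a
matrix vanishes outside the $2\times2$ block
\[
M_k(Y)=Y(k+1:k+2,\;k:k+1).
\]
For $n=6$ the pattern is as follows, with $M_2$ and $M_4$ marked by bullets:
\[
\begin{bmatrix}
\star&\star&\star&\star&\star&\star\\
\star&\star&\star&\star&\star&\star\\
&\bullet&\bullet&\star&\star&\star\\
&\bullet&\bullet&\star&\star&\star\\
&&&\bullet&\bullet&\star\\
&&&\bullet&\bullet&\star
\end{bmatrix}.
\]

\section{Structural Invariants of the QR Iteration}

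We first describe the lower part of $A_s$, and then deduce from it the upper part
of $U_s$.

\begin{lemma}\label{minor}
Under \eqref{keep}, every $A_s$ has the lower CMV shape and $\det M_k(A_s)=0$.
\end{lemma}

\begin{proof}
The matrices $A_0$ and $U_0$ differ only in the first row. So by \eqref{cycle} $A_0$
has the shape, and
$M_k(A_0)=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$.

Suppose that the claim holds for $A_s$. Then $Q_s$ has the shape by \eqref{keep}, and
hence so does $A_{s+1}=R_sQ_s+\rho_sI$. Write
$M_k(Q_s)=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ and
$r_i=R_s(i,i)$. Since $R_s$ is triangular and $Q_s$ vanishes to the left of and below
this block, \eqref{qr} gives
\begin{align*}
M_k(A_s)&=\begin{bmatrix}a&b\\c&d\end{bmatrix}
\begin{bmatrix}r_k&\star\\0&r_{k+1}\end{bmatrix}
+\begin{bmatrix}0&\rho_s\\0&0\end{bmatrix},\\
M_k(A_{s+1})&=\begin{bmatrix}r_{k+1}&\star\\0&r_{k+2}\end{bmatrix}
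\begin{bmatrix}a&b\\c&d\end{bmatrix}
+\begin{bmatrix}0&\rho_s\\0&0\end{bmatrix}.
\end{align*}
Taking determinants, with $\delta=r_{k+1}(ad-bc)-\rho_sc$, we get
\begin{equation}\label{dets}
\det M_k(A_s)=r_k\,\delta,\qquad \det M_k(A_{s+1})=r_{k+2}\,\delta .
\end{equation}
It suffices to show that $\delta=0$. If $r_k\ne0$, this follows from
$\det M_k(A_s)=0$. If $r_k=0$, the first column of $M_k(A_s)$ is zero, so
$A_s(k+1:n,\,1:k)=0$. Then $a=c=0$ by \eqref{keep}, and again $\delta=0$.
\end{proof}

\begin{theorem}\label{main}
Let the iteration \eqref{qr} satisfy \eqref{keep}. For all $s\ge0$ and all even $k$
with $2\le k\le n-2$,
\begin{equation}\label{rank}
\rank U_s(1:k,\;k+2:n)\le1 .
\end{equation}
If $A_0$ is invertible, then $\tau=\B z_s^HU_s\B w_s-1$ is nonzero and independent of
$s$, and
\begin{equation}\label{gen}
U_s(1:k,\;k+2:n)=B_s(1:k,\;k+2:n),\qquad
B_s=\tau^{-1}\,U_s\B w_s\B z_s^HU_s .
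\end{equation}
The matrices $B_s$ have rank at most one and satisfy $B_{s+1}=Q_s^HB_sQ_s$.
\end{theorem}

\begin{proof}
Put $\mathcal E_m=\operatorname{span}\{\B e_1,\dots,\B e_m\}$. By Lemma \ref{minor}
the corner $A_s(k+1:n,\,1:k+1)$ has rank at most one. Hence its null space, which we
identify with
\[
\mathcal X=\{\B v\in\mathcal E_{k+1}:\ A_s\B v\in\mathcal E_k\},
\]
has dimension at least $k$. On $\mathcal Y=\mathcal X\cap\B w_s^\perp$ the matrices
$U_s$ and $A_s$ agree. So $U_s\mathcal Y$ is a subspace of $\mathcal E_k$ of dimension
at least $k-1$, and $U_s^H$ sends it back into $\mathcal E_{k+1}$. Thus
$U_s^H(k+2:n,\,1:k)$ has $k$ columns and nullity at least $k-1$, which proves
\eqref{rank}.

Now let $A_0$, and hence $A_s$, be invertible. By \eqref{update} the number $\tau$
does not depend on $s$, so $\tau=\B e_1^TZ\B c-1=\bar p_0/\bar p_n\ne0$. The relation
$B_{s+1}=Q_s^HB_sQ_s$ also follows from \eqref{update}. Comparing dimensions gives
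$A_s\mathcal X=\mathcal E_k$, so $A_s^{-1}\mathcal E_k\subseteq\mathcal E_{k+1}$, that
is,
\[
A_s^{-H}(1:k,\;k+2:n)=0 .
\]
This is \eqref{gen}, because $A_s^{-H}=U_s-B_s$. To check the latter, which is the
Sherman--Morrison formula, note that $A_s^HU_s=I-\B w_s\B z_s^HU_s$. Hence
$A_s^HU_s\B w_s=-\tau\B w_s$ and $A_s^HB_s=-\B w_s\B z_s^HU_s$, and therefore
$A_s^H(U_s-B_s)=I$.
\end{proof}

\begin{remark}
Theorem 3.3 of \cite{BDG} concerns the blocks $U_s(1:2j,\,2j+3:n)$ with
$1\le j\le\lfloor\frac{n+1}2\rfloor-2$. It is obtained by taking $k=2j$ and discarding
the first column in \eqref{rank} and \eqref{gen}. Three slips in the printed statement
are corrected above.
\begin{enumerate}
\item The denominator appears there as $\B z_s^HU_s^H\B w_s-1$. The value used in
\cite[Section 4]{BDG} agrees with our $\tau$.
\item The recurrence appears as $B_s=Q_s^HB_{s-1}Q_s$, with the index of $Q$ off by
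one.
\item The rank of $B_s$ is exactly one only if $\B w_0\ne0$, that is, if
$p(x)\ne p_n(x^n-1)$.
\end{enumerate}
\end{remark}

\begin{remark}
Without a condition on $Q_s$ the rank bound is false, even for the smaller blocks of
\cite{BDG}. Take $p(x)=x^8$ and $\rho_0=0$. Then $A_0=Q_0R_0$, with
\begin{align*}
A_0&=[\B e_2,\B e_4,\B 0,\B e_6,\B e_3,\B e_8,\B e_5,\B e_7],\\
Q_0&=[\B e_2,\B e_4,\B e_5,\B e_6,\B e_3,\B e_8,\B e_1,\B e_7],\\
R_0&=[\B e_1,\B e_2,\B 0,\B e_4,\B e_5,\B e_6,\B e_3,\B e_8],
\end{align*}
is a QR factorization, and the third column of $Q_0$ violates \eqref{keep}. By
\eqref{cycle},
\[
U_1\B e_7=Q_0^HU_0\B e_1=\B e_1,\qquad U_1\B e_8=Q_0^HU_0\B e_7=\B e_3,
\]
so $U_1(1:4,\,7:8)$ has rank two. In particular, contrary to what is stated in
\cite[Remark 3.1]{BDG}, not every QR factorization of a singular matrix lies on an
analytic branch. Those that do are covered by Theorem \ref{main}, by Remark
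\ref{harmless}.
\end{remark}

\section{Conclusion and Future Work}

For QR steps that keep the staircase, the structure theorem of \cite{BDG} comes down
to the identity \eqref{dets} and a dimension count, and singular matrices and exact
shifts need no separate theory. When $p_0\ne0$, the blocks $A_s(1:k,\,k+2:n)$ are those
of $B_s-\B z_s\B w_s^H$, which gives the representation by four vectors used in the
eigensolver. The dimension count does not depend on the size of the blocks along the
staircase, whereas \eqref{dets} does. It would be useful to have an equally direct
substitute for \eqref{dets} in the case of block companion matrices.

\begin{thebibliography}{9}

\bibitem{AG}
P.~Arbenz and G.~H.~Golub.
Matrix shapes invariant under the symmetric QR algorithm.
\emph{Numer. Linear Algebra Appl.}, 2:87--93, 1995.

\bibitem{BDG1}
R.~Bevilacqua, G.~M.~Del Corso, and L.~Gemignani.
Compression of unitary rank-structured matrices to CMV-like shape with an application
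to polynomial rootfinding. arXiv:1307.2186, 2013.

\bibitem{BDG}
R.~Bevilacqua, G.~M.~Del Corso, and L.~Gemignani.
A CMV-based eigensolver for companion matrices. arXiv:1406.2820, 2014.
All numbering and comments refer to this version. We have not seen the later journal
version (\emph{SIAM J. Matrix Anal. Appl.}, 36, 2015).

\bibitem{BDaG}
D.~A.~Bini, F.~Daddi, and L.~Gemignani.
On the shifted QR iteration applied to companion matrices.
\emph{Electron. Trans. Numer. Anal.}, 18:137--152, 2004.

\bibitem{BE}
A.~Bunse-Gerstner and L.~Elsner.
Schur parameter pencils for the solution of the unitary eigenproblem.
\emph{Linear Algebra Appl.}, 154/156:741--778, 1991.

\bibitem{CMV}
M.~J.~Cantero, L.~Moral, and L.~Vel\'azquez.
Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle.
\emph{Linear Algebra Appl.}, 362:29--56, 2003.

\bibitem{DVB}
S.~Delvaux and M.~Van Barel.
Rank structures preserved by the QR-algorithm: the singular case.
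\emph{J. Comput. Appl. Math.}, 189:157--178, 2006.

\bibitem{FM}
M.~Fiedler and T.~L.~Markham.
Completing a matrix when certain entries of its inverse are specified.
\emph{Linear Algebra Appl.}, 74:225--237, 1986.

\end{thebibliography}

\end{document}
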